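# Identification and Inference for VARs with Long-Horizon Sign Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the sign restrictions of a structural vector autoregression (SVAR) identify as the number $H$ of restricted periods grows. For almost every VAR, they either become inconsistent or turn into $k$ zero restrictions, where $k$ is found by counting roots. With $n$ variables, the shock is point identified if $k=n-1$, which happens on an open set of reduced forms. In that case, among horizons with $H\to\infty$ and $H=o(T)$, the usual Bayesian credible intervals have correct coverage if and only if $H$ exceeds an explicit multiple of $\log T$ by a diverging amount and $H=o(\sqrt T)$. Confidence sets built from studentized moment inequalities can converge polynomially more slowly than $T^{-1/2}$ for every choice of $H$, and we find the exponent. For the point-identified case, we give an interval with exact asymptotic coverage however fast $H$ grows. (JEL: C11, C12, C32)

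KEY WORDS: Bayesian Inference, Moment Inequalities, Point Identification, Sign Restrictions, Structural VARs.

## 1 Introduction

Since Faust (1998), Canova and De Nicoló (2002), and Uhlig (2005), many empirical studies have identified a shock by prescribing the signs of some responses in periods $0,\ldots,H$. The horizon $H$ is usually varied as a robustness check, while the econometric theory holds it fixed. That theory has two main messages. The shock is only set identified, and Bayesian credible bands are not valid confidence bands (Moon and Schorfheide, 2012; Granziera, Moon, and Schorfheide, 2018, henceforth GMS).

The Monte Carlo study in GMS suggests that $H$ deserves a closer look. When $H$ is raised from 1 to 4, the arc of admissible shocks in their Design 4 keeps its length of $0.47\pi$. In their Design 2 it collapses from $0.35\pi$ to $0.006\pi$. What decides between these outcomes, where does the collapse end, and what does it do to inference?

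The goal of this paper is to answer these questions. We make four contributions.

First, we derive a counting rule. Find the largest positive root of the VAR whose eigenvector has the prescribed signs, and let $k$ be the number of roots of larger modulus. For almost every VAR, the limiting identified set is either empty or of dimension $n-1-k$. We also find the exact exponential rates at which its thickness and its volume vanish.

Second, we show that Uhlig's prior displaces the posterior of the *reduced-form* parameters by a term of order $H/T$ whenever $k\ge1$. For $k=n-1$, this leads to a necessary and sufficient condition on $H$ for credible intervals to be confidence intervals.

Third, we show that the diagonally weighted confidence set of GMS converges no faster than $T^{-\nu/2}$. The exponent $\nu$ is explicit and sharp. It is below one unless the $k$ roots have equal moduli.

Fourth, we show that the identified set can be estimated at rate $T^{-1/2}$ uniformly in $H$. For $k=n-1$ we construct an interval with exact asymptotic coverage.

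Several papers are closely related. The theorems of GMS, the delta-method interval of Gafarov, Meier, and Montiel Olea (2018), and the asymptotics of Giacomini and Kitagawa (2021) concern a fixed, finite list of restrictions. Our results do not contradict them. The projection method of Gafarov, Meier, and Montiel Olea (2025) is valid for any $H$, but it is conservative. Arias, Rubio-Ramírez, Rudolf, and Shin (2025) observe that oscillating roots can make a multi-period identified set empty. It is known that Uhlig's prior favors reduced forms with large identified sets, and conditionally uniform priors avoid this (Uhlig, 2017; Amir-Ahmadi and Drautzburg, 2021; Read and Zhu, 2026). We determine when the difference matters in large samples.

Point identification has been obtained from a growing number of restrictions on realized shocks (Giacomini, Kitagawa, and Read, 2021, Appendix C) and from restrictions on the shocks' law of motion (Beaudry, Collard, Fève, Guay, and Portier, 2022). We use neither. Our counting rule resembles that of Blanchard and Kahn (1980), with the unit circle replaced by a circle that depends on the sign pattern. The link between orbits that never leave a cone and eigenvectors in that cone comes from work on linear loops (Tiwari, 2004; Braverman, 2006; Neumann and Tembo, 2026). That work essentially settles non-emptiness for a VAR(1), and Lemma B1 uses its idea.

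The paper is organized as follows. Section 2 gives the setup and two examples. Section 3 characterizes the identified set. Section 4 describes three inference procedures, and Section 5 analyzes them. Section 6 concludes. All proofs are in the Technical Appendix.

We use the following notation. $\mathbb S^n$ is the unit sphere in $\mathbb R^n$, and $e_i$ is the $i$th unit vector. We write $x\gg0$ if all elements of $x$ are positive, and $[t]_-=\max\{-t,0\}$. A prime denotes transposition without conjugation. The diameter of $F\subset\mathbb R$ is $|F|$, and $d(\cdot,\cdot)$ is the Hausdorff distance. The positive constants $c$ and $C$ may change from line to line and never depend on $h$, $H$, or $T$. We write $a\asymp b$ if $cb\le a\le Cb$, and "w.p.a.1" for "with probability approaching one."

## 2 General Setup and Illustrative Examples

### 2.1 Sign Restrictions over Many Horizons

Consider a VAR in $n\ge2$ variables,
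$$y_t=A_1y_{t-1}+\cdots+A_py_{t-p}+u_t,\qquad \mathbb E[u_tu_t']=\Sigma=\Sigma_{tr}\Sigma_{tr}',$$
where $\Sigma$ is positive definite with Cholesky factor $\Sigma_{tr}$. Let $A=[A_1,\ldots,A_p]$ and $\rho=(\mathrm{vec}\,A,\mathrm{vech}\,\Sigma)$. Let $\mathbf A$ be the companion matrix, $J=[I_n,0,\ldots,0]$, and $C_h=J\mathbf A^hJ'$. A shock is indexed by $q\in\mathbb S^n$, and its effect at horizon $h$ is $C_h\Sigma_{tr}q$.

The matrix $R$ has one row, $e_i'$ or $-e_i'$, for each restricted variable. There is at least one such variable. The identified set is
$$F^q_H(\rho)=\{q\in\mathbb S^n: RC_h\Sigma_{tr}q\ge0\ \text{ for } h=0,\ldots,H\},$$
and $F^q_\infty=\bigcap_H F^q_H$. Let $\pi_H(\rho)$ be the probability of $F_H^q(\rho)$ under the uniform distribution on $\mathbb S^n$. This is the acceptance rate of the usual sampler given $\rho$.

The object of interest is a scalar $\theta=f(\rho,q)$, such as an impulse response or a variance share, with $f$ twice continuously differentiable. Its identified set is $F_H^\theta(\rho)=f(\rho,F_H^q(\rho))$.

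### 2.2 Compatible and Excluded Roots

We call the eigenvalues of $\mathbf A$ the *roots*. For a simple root $\lambda_j$, let $x_j$ and $\ell_j$ be right and left eigenvectors with $\ell_j'x_j=1$. Put $v_j=Jx_j$ and $w_j=J\ell_j$. If all roots are simple, then
$$C_h\Sigma_{tr}q=\sum_j\lambda_j^h\,v_j\,(w_j'\Sigma_{tr}q).$$
Thus $v_j$ is the pattern of co-movement associated with root $j$, and $w_j'\Sigma_{tr}q$ is the shock's loading on that root.

A simple root is *compatible* if it is real and positive and the sign of $v_j$ can be chosen so that $Rv_j\gg0$. Let $\lambda_*$ be the largest compatible root, normalized so that $Rv_*\gg0$. The roots of modulus greater than $\lambda_*$ are *excluded*, and we denote them by $\lambda_1,\ldots,\lambda_k$. If no root is compatible, all roots are excluded.

### 2.3 Two Examples

**The designs of GMS.** Here $n=2$, $p=1$, and $R=I_2$. In Design 4 all elements of $A_1$ are positive. The dominant root is compatible, $k=0$, and the identified set does not depend on $H$. In Design 2,
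$$A_1=\begin{bmatrix}0.873&0.003\\-0.229&0.230\end{bmatrix}.$$
The roots are approximately $0.872$ and $0.231$, with eigenvectors $(1,-0.357)'$ and $(-0.0047,1)'$. Neither root is compatible. If $t$ is the ratio of the first loading to the second, the restrictions require, up to rounding,
$$0.0047\le t\le2.80\times0.265^H.$$
The set that GMS find to be tiny at $H=4$ is therefore empty at $H=5$.

Now replace $0.003$ by $-0.003$. The smaller root becomes compatible, and the restrictions require
$$-0.0047\times0.262^H\le t\le 2.81\times0.262^H.$$
This set is never empty, and it shrinks to a point.

**A model with autoregressive driving processes.** Let $y_t=A_\epsilon\chi_t$, where $A_\epsilon$ is invertible. The elements of $\chi_t$ are independent AR(1) processes with unit innovation variances and distinct coefficients in $(0,1)$. The roots are these coefficients, and the $v_j$ are the columns of $A_\epsilon$.

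The three-equation New Keynesian model has this form. Suppose that demand and supply shocks move inflation and the interest rate in the same direction, while the monetary shock moves them in opposite directions. Under the usual restrictions on these two variables, only the monetary root is compatible. Wolf (2020) shows that mixtures of the other shocks can masquerade as the monetary shock. By Theorem 1 below, long horizons remove from these mixtures every shock that is more persistent than the monetary shock.

For illustration we use roots $0.95$, $0.7$, and $\lambda_*=0.5$. Then $k=2$ and the monetary shock is point identified in the limit.

## 3 The Identified Set at Long Horizons

We call $A$, and also $\rho$, *regular of order $k$* if the following holds.

**Assumption 1.** *There is a compatible root, and:*

1. *No other root has modulus $\lambda_*$.*
2. *The $k$ excluded roots are simple, and $Rv_1,\ldots,Rv_k$ have no zero elements.*
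3. *The vectors $w_1,\ldots,w_k$ are linearly independent.*
4. *There is a $b\in\mathbb R^n$ with $w_1'b=\cdots=w_k'b=0$, $w_*'b>0$, and $RC_hb\gg0$ for all $h\geq0$.*

Conditions 3 and 4 imply $k\le n-1$. Part (iii) of the first theorem shows that, outside a null set, the assumption only requires the restrictions to be consistent.

**Theorem 1.** *(i) If $\rho$ is regular of order $k$, then every $q\in F^q_\infty(\rho)$ satisfies*
$$w_j'\Sigma_{tr}q=0,\qquad j=1,\ldots,k. \tag{1}$$
*The set $F_\infty^q(\rho)$ has non-empty interior in the $(n-1-k)$-dimensional subsphere defined by (1). If $k=n-1$, it is a single point $q_\infty(\rho)$.*

*(ii) For all $n$, $p$, $R$, and $0\le k\le n-1$, the stable matrices $A$ that are regular of order $k$ form a non-empty open set.*

*(iii) For Lebesgue-almost every $A$, either $A$ is regular or $F^q_H$ is empty for all large $H$.*

In particular, restricting the sign of a single variable at all horizons can point identify a shock. Long-horizon sign restrictions are thus less agnostic than they appear, since they contain the zero restrictions (1).

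For $k\ge1$, three numbers govern the approach to the limit:
$$g=\min_{j\le k}\log\frac{|\lambda_j|}{\lambda_*},\qquad \bar g=\max_{j\le k}\log\frac{|\lambda_j|}{\lambda_*},\qquad \gamma=\sum_{j\le k}\log\frac{|\lambda_j|}{\lambda_*}.$$
We measure the thickness of $S\subset\mathbb S^n$ around the subsphere (1) by
$$\Delta(S)=\sup_{q\in S}\,\max_{j\le k}|w_j'\Sigma_{tr}q|.$$

**Theorem 2.** *Let $\rho_0$ be regular of order $k\ge1$. The following hold uniformly on a closed ball $U$ around $\rho_0$.*

*(i) $\Delta(F_H^q(\rho))\asymp e^{-g(\rho)H}$.*

*(ii) $e^{\gamma(\rho)H}\pi_H(\rho)\to K(\rho)$ as $H\to\infty$, where $K$ is continuous and positive.*

*(iii) $d(F^q_H(\rho),F^q_H(\tilde\rho))\le C\|\rho-\tilde\rho\|$ for all $0\le H\le\infty$.*

In the New Keynesian example, each additional restricted period eventually multiplies the acceptance rate by $e^{-\gamma}\approx0.38$. Part (iii) implies that the plug-in estimator of the identified set is $\sqrt T$-consistent uniformly in $H$.

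## 4 Implementation

Let $\hat\rho$ be the Gaussian maximum likelihood estimator, conditional on the initial observations. Let $\Lambda(\rho)$ be its asymptotic covariance matrix and $\hat\Lambda=\Lambda(\hat\rho)$.

### 4.1 The Bayesian Credible Interval

Uhlig (2005) and GMS use the prior
$$p(\rho,q)\propto(\det\Sigma)^{-(n+1)/2}\,\mathcal I\{q\in F^q_H(\rho)\}. \tag{2}$$
Let $\Pi^0$ be the posterior of $\rho$ without sign restrictions. Under (2), the posterior of $\rho$ is $\Pi(d\rho)\propto\pi_H(\rho)\Pi^0(d\rho)$, and $q$ given $\rho$ is uniform on $F_H^q(\rho)$. Let $CS^\theta_B$ be the equal-tailed $1-\alpha$ credible interval.

### 4.2 The Bonferroni Confidence Set

Define the restricted responses and their $t$-statistics by
$$\mu_{ih}(\rho,q)=e_i'RC_h\Sigma_{tr}q,\qquad \hat\xi_{ih}(q)=\sqrt T\,\mu_{ih}(\hat\rho,q)/\hat s_{ih}(q),$$
where $\hat s_{ih}^2=\nabla_\rho\mu_{ih}'\hat\Lambda\nabla_\rho\mu_{ih}$ is evaluated at $\hat\rho$. Inequalities with $\hat s_{ih}=0$ are dropped. The diagonally weighted confidence set of GMS is
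$$CS^q=\Big\{q\in\mathbb S^n:\ \sum_{h\le H}\sum_i[\hat\xi_{ih}(q)]_-^2\le c^{\alpha_1}(q)\Big\}.$$

Following Andrews and Soares (2010), the critical value uses only the $\hat r(q)$ inequalities with $\hat\xi_{ih}(q)<\kappa_T$, where $\kappa_T>0$. It is the $1-\alpha_1$ quantile of $\sum_j[X_j]_-^2$, where $X$ is a centered normal vector whose covariance is the estimated correlation matrix of these inequalities. It is zero if $\hat r(q)=0$. The Bonferroni set $CS^\theta$ is the union, over $q\in CS^q$, of Wald intervals centered at $f(\hat\rho,q)$.

We use delta-method standard errors, whereas GMS compute theirs by a bootstrap. Their other weight matrix, the inverse correlation matrix, does not exist once the number of inequalities exceeds $\dim\rho$.

### 4.3 An Interval Based on the Roots

The following steps apply when $\hat\rho$ is regular of order $n-1$.

1. Compute the roots of $\hat{\mathbf A}$ and find the excluded ones.
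2. Solve (1) for $q_\infty$, choosing its sign from the impact restrictions. Let $\theta_\infty(\rho)=f(\rho,q_\infty(\rho))$ and $\hat\sigma^2=\nabla\theta_\infty(\hat\rho)'\hat\Lambda\nabla\theta_\infty(\hat\rho)$.
3. With $z_{\alpha/2}$ the two-sided normal critical value, report
$$CI^\theta=\Big[\min F_H^\theta(\hat\rho)-z_{\alpha/2}\hat\sigma/\sqrt T,\ \ \max F_H^\theta(\hat\rho)+z_{\alpha/2}\hat\sigma/\sqrt T\Big].$$

One standard error serves both endpoints, and no moment selection is needed.

## 5 Large Sample Analysis

**Assumption 2.** *The data come from a stationary Gaussian VAR whose parameter $\rho_0$ is stable and regular of order $k\ge1$. The horizon $H=H_T$ tends to infinity with $T$.*

In this section, $g$, $\bar g$, $\Lambda$, $\Delta$, and all gradients are evaluated at $\rho_0$. Statements about $\theta$ use one more assumption.

**Assumption 3.** *The order is $k=n-1$, and:*

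1. *$\sigma^2=\nabla\theta_\infty'\Lambda\nabla\theta_\infty>0$.*
2. *$\liminf_{H\to\infty}e^{gH}|F^\theta_H(\rho_0)|>0$.*
3. *$\beta=\nabla\theta_\infty'\Lambda\nabla\gamma/\sigma\ne0$.*

Condition 2 says that the identified set of $\theta$ shrinks no faster than that of $q$. The next lemma verifies all three conditions for a large class of impulse responses.

**Lemma 1.** *Let $A$ be stable and regular of order $n-1$. For almost every $\Sigma$, Assumption 3 holds for the response of each restricted variable at all but finitely many horizons.*

### 5.1 Asymptotic Behavior of the Posterior

By Theorem 2(ii), the prior (2) subtracts approximately $H\gamma(\rho)$ from the log likelihood.

**Theorem 3.** *Suppose Assumption 2 holds. Then $\nabla\gamma\ne0$, and:*

*(i) If $H=o(T)$, the total variation distance between $\Pi$ and $\mathcal N(\check\rho,\Lambda/T)$ tends to zero in probability, where*
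$$\check\rho=\hat\rho-\frac HT\big(\Lambda\nabla\gamma+o_p(1)\big).$$

*(ii) If $\liminf H/T>0$, some fixed neighborhood of $\rho_0$ has posterior probability $o_p(1)$.*

This displacement occurs although the sign restrictions are true at every horizon. In the New Keynesian example, formula (A.8) shows that its leading term raises $\lambda_*$ by
$$\frac{kH\sqrt{1-\lambda_*^2}}{\lambda_*\sqrt T}$$
standard errors. At $T=170$ and $H=8$, values close to those in the application of GMS, this term equals $2.1$.

Define the coverage probability and the scaled width of the identified set by
$$CP_T=\inf_{\theta\in F^\theta_H(\rho_0)}P_{\rho_0}\{\theta\in CS^\theta_B\},\qquad \omega_T=\sqrt T\,e^{-gH}.$$

**Theorem 4.** *Suppose Assumptions 2 and 3 hold and $H=o(T)$.*

*(i) If $\liminf\omega_T>0$, then $\limsup CP_T<1-\alpha$. If $\omega_T\to\infty$, then $CP_T\to0$.*

*(ii) If $\omega_T\to0$ and $H/\sqrt T\to\tau\in[0,\infty]$, then $CP_T\to P\{|Z-\tau\beta|\le z_{\alpha/2}\}$, where $Z\sim\mathcal N(0,1)$.*

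*Consequently, $\liminf CP_T\ge1-\alpha$ if and only if*
$$H-\frac{\log T}{2g}\to\infty\qquad\text{and}\qquad\frac H{\sqrt T}\to0. \tag{3}$$

Below the window (3), credible intervals are too short, for the reason given by Moon and Schorfheide (2012). Above it, they have the right length and the wrong center. The window can be narrow in practice. In the example with $T=170$, we have $\log T/(2g)\approx7.6$ and $\sqrt T\approx13$.

### 5.2 Asymptotic Behavior of the Bonferroni Set

**Theorem 5.** *Suppose Assumption 2 holds and $0<\alpha_1<1/2$. Let $\nu=g/\bar g$.*

*(i) For every choice of $H_T$ and $\kappa_T$, $\Delta(CS^q)\ge cT^{-\nu/2}$ w.p.a.1. Under Assumption 3, also $|CS^\theta|\ge cT^{-\nu/2}$ w.p.a.1.*

*(ii) If $H\ge\log T/(2\bar g)$ and $H=T^{o(1)}$, then $\Delta(CS^q)=T^{-\nu/2+o_p(1)}$.*

The largest root dominates the standard error of every distant response. Restrictions beyond horizon $\log T/(2\bar g)$ are therefore lost in noise when they are studentized one at a time. Yet the identified set reaches thickness $T^{-1/2}$ only at horizon $\log T/(2g)$. In the New Keynesian example, the resulting rate is about $T^{-0.26}$.

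### 5.3 Asymptotically Exact Inference for $\theta$

**Theorem 6.** *Let the VAR be stationary and Gaussian, and let $H_T\to\infty$ at any rate. The value $H_T=\infty$ is allowed.*

*(i) Let $\mathcal R$ be a compact set of stable parameters that are regular of order $n-1$ and have $\sigma>0$. Then*
$$\sup_{\rho\in\mathcal R}\Big|P_\rho\{F_H^\theta(\rho)\subset CI^\theta\}-(1-\alpha)\Big|\to0.$$

*(ii) Let $\rho_0\in\mathcal R$ and $\omega_T\to0$. Replace (2) by the marginal prior*
$$p(\rho)\propto(\det\Sigma)^{-(n+1)/2}\,\mathcal I\{F^q_H(\rho)\neq\emptyset\}$$
*and any conditional prior for $q$ on $F^q_H(\rho)$. Then $CI^\theta$ and the equal-tailed credible interval both have endpoints*
$$\theta_\infty(\hat\rho)\pm z_{\alpha/2}\,\sigma/\sqrt T+o_p(T^{-1/2}).$$

In part (ii), both intervals are asymptotically the maximum likelihood Wald interval of the point-identified model. By comparison, the projection method uses the critical value $(\chi^2_{\dim\rho,1-\alpha})^{1/2}$. For a four-variable VAR(2) at the 90% level, this is $7.35$ rather than $1.645$.

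Part (i) holds because the length of the identified set is estimated at a rate faster than $T^{-1/2}$. The importance of this property was noted by Imbens and Manski (2004) and Stoye (2009).

## 6 Conclusion

Sign restrictions that are maintained for a long time force the shock not to load on the excluded roots of the VAR. The number of these roots determines the dimension of the identified set. Their moduli determine how fast the set collapses, when Bayesian and frequentist intervals agree, and how much information the moment-inequality set loses.

The analysis has three limits. It takes the lag order as correct, and roots can be sensitive to lag truncation. The approximations are not uniform near unit roots or near points where $k$ changes, such as Design 2 of GMS. Finally, for $1\le k<n-1$ we obtain the rates and the posterior displacement, but not an exact interval for $\theta$.

## References

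Amir-Ahmadi, P., and T. Drautzburg (2021): "Identification and Inference with Ranking Restrictions," *Quantitative Economics*, 12.

Andrews, D. W. K., and G. Soares (2010): "Inference for Parameters Defined by Moment Inequalities Using Generalized Moment Selection," *Econometrica*, 78.

Arias, J. E., J. F. Rubio-Ramírez, D. Rudolf, and M. Shin (2025): "Large SVARs," arXiv:2505.23542.

Beaudry, P., F. Collard, P. Fève, A. Guay, and F. Portier (2022): "Dynamic Identification in VARs," CEPR Discussion Paper 17726.

Berman, A., and R. J. Plemmons (1994): *Nonnegative Matrices in the Mathematical Sciences*, SIAM.

Blanchard, O. J., and C. M. Kahn (1980): "The Solution of Linear Difference Models under Rational Expectations," *Econometrica*, 48.

Braverman, M. (2006): "Termination of Integer Linear Programs," in *Computer Aided Verification*.

Canova, F., and G. De Nicoló (2002): "Monetary Disturbances Matter for Business Fluctuations in the G-7," *Journal of Monetary Economics*, 49.

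Faust, J. (1998): "The Robustness of Identified VAR Conclusions about Money," *Carnegie-Rochester Conference Series on Public Policy*, 49.

Gafarov, B., M. Meier, and J. L. Montiel Olea (2018): "Delta-Method Inference for a Class of Set-Identified SVARs," *Journal of Econometrics*, 203.

Gafarov, B., M. Meier, and J. L. Montiel Olea (2025): "Projection Inference for Set-Identified SVARs," arXiv:2504.14106.

Giacomini, R., and T. Kitagawa (2021): "Robust Bayesian Inference for Set-Identified Models," *Econometrica*, 89.

Giacomini, R., T. Kitagawa, and M. Read (2021): "Identification and Inference under Narrative Restrictions," arXiv:2102.06456.

Granziera, E., H. R. Moon, and F. Schorfheide (2018): "Inference for VARs Identified with Sign Restrictions," *Quantitative Economics*, 9; arXiv:1709.10196.

Imbens, G. W., and C. F. Manski (2004): "Confidence Intervals for Partially Identified Parameters," *Econometrica*, 72.

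Moon, H. R., and F. Schorfheide (2012): "Bayesian and Frequentist Inference in Partially Identified Models," *Econometrica*, 80.

Neumann, E., and M. Tembo (2026): "Termination of Real Linear Loops," arXiv:2605.00947.

Read, M., and D. Zhu (2026): "Fast Posterior Sampling in Tightly Identified SVARs Using 'Soft' Sign Restrictions," arXiv:2603.27088.

Stoye, J. (2009): "More on Confidence Intervals for Partially Identified Parameters," *Econometrica*, 77.

Tiwari, A. (2004): "Termination of Linear Programs," in *Computer Aided Verification*.

Uhlig, H. (2005): "What Are the Effects of Monetary Policy on Output? Results from an Agnostic Identification Procedure," *Journal of Monetary Economics*, 52.

Uhlig, H. (2017): "Shocks, Sign Restrictions, and Identification," in *Advances in Economics and Econometrics*, Vol. 2, Cambridge University Press.

Wolf, C. K. (2020): "SVAR (Mis)Identification and the Real Effects of Monetary Policy Shocks," *American Economic Journal: Macroeconomics*, 12.

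# Technical Appendix

Section A proves the results of the main text. It uses four lemmas from Section B.

## A Proofs of Main Results

### A.1 A Change of Coordinates

If the excluded roots are simple, we can write
$$\sum_{j\le k}\lambda_j^hv_jw_j'=VD^hW'$$
with real matrices $V$, $D$, and $W$, where $D$ is block diagonal. A real root contributes $v_j$, $\lambda_j$, and $w_j$. A conjugate pair contributes $2[\mathrm{Re}\,v_j,-\mathrm{Im}\,v_j]$, a rotation matrix times $|\lambda_j|$, and $[\mathrm{Re}\,w_j,\mathrm{Im}\,w_j]$. If $k=0$, terms involving these matrices are absent.

Suppose first that $\rho_0$ has a compatible root and satisfies conditions 1 and 2 of Assumption 1. Let $U$ be a small closed ball around $\rho_0$, which we shrink when necessary.

Simple roots and their eigenvectors can be chosen to vary smoothly on $U$. Each excluded root is non-real, or negative, or has elements of both strict signs in $Rv_j$. These properties persist on $U$. Hence conditions 1 and 2 hold on $U$ with the same $k$.

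The roots of modulus below $\lambda_*$ stay inside a circle of radius $r<\min_U\lambda_*$. Their contribution to $C_h$ is
$$\frac1{2\pi\mathrm i}\oint_{|t|=r}t^hJ(tI-\mathbf A)^{-1}J'\,dt,$$
which is $O(r^h)$ together with its derivative in $\rho$. Put $M=\lambda_*D^{-1}$, $\tilde W=\Sigma_{tr}'W$, and $\tilde w=\Sigma_{tr}'w_*$. Then
$$\lambda_*^{-h}RC_h\Sigma_{tr}=RVM^{-h}\tilde W'+B_h,\qquad B_h\to B_\infty=Rv_*\tilde w'\ \text{ in }C^1(U). \tag{A.1}$$
Each block of $M$ is a multiple of an orthogonal matrix. Therefore $|\det M|=e^{-\gamma}$ and
$$\|M^h\|=e^{-gh},\quad\|M^{-h}\|=e^{\bar gh},\quad\|\nabla M^h\|\le Che^{-gh},\quad\|\nabla M^{-h}\|\le Che^{\bar gh}. \tag{A.2}$$

We claim that, for $\rho\in U$, $\|x\|\le1$, and $t\ge0$,
$$\min_{i,\,h\le H}\lambda_*^{-h}e_i'RC_h\Sigma_{tr}x\ge-t\quad\Longrightarrow\quad\|M^{-H}\tilde W'x\|\le C(1+t). \tag{A.3}$$
By continuity, Lemma B1 holds throughout $U$ with common constants $l_0$ and $\epsilon$. The claim is trivial for $H<l_0$. Otherwise let $a=M^{l_0-H}\tilde W'x$. Applying (A.1) at $h=H-l_0+l$ gives
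$$\lambda_*^{-l}e_i'RVD^la\ge-t-C\qquad\text{for all } i \text{ and } 0\le l\le l_0.$$
Lemma B1 yields $\|a\|\le C(1+t)$, which proves (A.3).

Now let $\rho_0$ be regular. Let $N=\tilde W(\tilde W'\tilde W)^{-1}$, and let the columns of $Q$ be a smooth orthonormal basis of $\ker\tilde W'$. For given $H$, write $x\in\mathbb R^n$ as
$$x=Qs+NM^Hz.$$
Then $z=M^{-H}\tilde W'x$, and the sign restrictions become
$$\Psi_{h,H}(s,z)=B_hQs+(RVM^{H-h}+B_hNM^H)z\ge0,\qquad0\le h\le H. \tag{A.4}$$
Three facts hold on $U$.

- **(F1)** The coefficient matrices in (A.4) are bounded and Lipschitz in $\rho$, uniformly in $h\le H$. This follows from (A.1) and (A.2).
- **(F2)** There is a fixed unit vector $s_0$ such that all elements of $B_hQs_0$ are at least $c$, for $0\le h\le\infty$. At $\rho_0$ this follows from condition 4 and $B_h\to B_\infty$. It extends to $U$ because the $B_hQ$ are uniformly Lipschitz. In particular, $\tilde w'Qs_0\ge c$.
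- **(F3)** If $\|x\|\le1$ and (A.4) holds, then $\|s\|\le1$ and $\|z\|\le C$, by (A.3). Conversely, $(s_0,z)$ satisfies (A.4) whenever $\|z\|\le c$, by (F1) and (F2).

### A.2 Proof of Theorem 1

**Part (i).** If $q\in F^q_\infty$, then (A.3) gives $\|\tilde W'q\|\le Ce^{-gH}$ for all $H$. This proves (1). By (F2), $Qs\in F^q_\infty$ for all unit vectors $s$ near $s_0$. If $k=n-1$, the subsphere is $\{\pm Qs_0\}$, and $-Qs_0$ violates the impact restrictions.

**Part (ii).** Section A.1 shows that conditions 1 and 2 persist on $U$. Condition 3 persists by continuity, and condition 4 by (F2). Thus the set is open.

For an example, take $A_2=\cdots=A_p=0$ and $A_1=A_\epsilon\,\mathrm{diag}(\lambda_1,\ldots,\lambda_n)A_\epsilon^{-1}$. Choose distinct $\lambda_1,\ldots,\lambda_k\in(-1,-1/2)$, set $\lambda_{k+1}=1/2$, and place the remaining $\lambda_j$ in $(0,1/2)$. Let $A_\epsilon$ have no zero elements, and let its column $k+1$, denoted $b$, satisfy $Rb\gg0$. Then $C_hb=2^{-h}b$, and Assumption 1 holds.

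**Part (iii).** Let $A$ have properties (a)–(c) of Lemma B2. If $F^q_\infty$ is empty, then $F_H^q$ is empty for large $H$, by compactness. Otherwise take $q\in F^q_\infty$ and put $b_0=\Sigma_{tr}q\neq0$.

If no root were compatible, then $C_h=VD^hW'$, and Lemma B1 would give $W'b_0=0$. This contradicts (c). So $\lambda_*$ exists, and (a) and (b) give conditions 1 and 2. Now (A.3) gives $W'b_0=0$. By (c), $k\le n-1$ and condition 3 holds.

It remains to verify condition 4. Consider the linear functionals $\lambda_*^{-h}e_i'RC_h$ on $\ker W'$, together with their limits $(e_i'Rv_*)w_*'$. They form a compact set. If its convex hull does not contain zero, strict separation gives a vector $b$ as required.

Suppose instead that a finite combination of these functionals with positive weights is zero. Each of them is non-negative at $b_0$, so each vanishes there. We thus obtain vectors from the list $w_*,\ C_h'e_i$ that vanish at $b_0$ and are linearly dependent as functionals on $\ker W'$.

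The functionals on $\ker W'$ that vanish at $b_0$ form a space of dimension $n-k-1$. A minimal dependent subfamily therefore has at most $n-k$ members. Adding $w_1,\ldots,w_k$ gives a linearly dependent family of at most $n$ vectors. This contradicts (c). $\square$

### A.3 Proof of Theorem 2

**Part (i).** The upper bound follows from (F3). For the lower bound, use the point $(s_0,z)$, where $\|z\|=c$ and $z$ lies in a block of $M$ of norm $e^{-g}$.

**Part (ii).** Let $\mathcal E_H(\rho)$ be the set of $(s,z)$ that satisfy (A.4) and $\|x\|\le1$. The map $(s,z)\mapsto x$ has Jacobian $\det(N'N)^{1/2}e^{-\gamma H}$. Hence
$$e^{\gamma H}\pi_H=\frac{\det(N'N)^{1/2}\,\mathrm{vol}(\mathcal E_H)}{\mathrm{vol}\{\|x\|\le1\}}.$$
Define $\mathcal E_\infty(\rho)$ by the inequalities
$$\|s\|\le1,\qquad B_hQs\ge0\quad(0\le h\le\infty),\qquad B_\infty Qs+RVM^lz\ge0\quad(l\ge0).$$

Let $\rho_H\to\rho$ in $U$. By (F2), none of these countably many linear forms is zero. So, outside a null set of $(s,z)$, none of the inequalities holds with equality. Fix such a point. There are two cases.

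If one inequality fails, the corresponding inequality for $\mathcal E_H(\rho_H)$ fails for large $H$. For the linear inequalities, use a fixed $h$, or $h=\lfloor H/2\rfloor$, or $h=H-l$.

If all inequalities hold strictly, they hold with a common margin, because both sequences converge to $B_\infty Qs\gg0$. By (F1), (A.1), and (A.2), the value of (A.4) at $\rho_H$ satisfies, uniformly in $h$,
$$\Psi_{h,H}(s,z)=\begin{cases}B_hQs+o(1),&h\le H/2,\\ B_\infty Qs+RVM^{H-h}z+o(1),&h>H/2,\end{cases}$$
where the right side is evaluated at $\rho$. Thus $(s,z)\in\mathcal E_H(\rho_H)$ for large $H$.

The sets are uniformly bounded by (F3). Dominated convergence gives $\mathrm{vol}\,\mathcal E_H(\rho_H)\to\mathrm{vol}\,\mathcal E_\infty(\rho)$. Since this holds for every convergent sequence in the compact set $U$, the convergence is uniform and the limit is continuous. The limit is positive because $(s_0/2,0)$ is an interior point of $\mathcal E_\infty$.

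**Part (iii).** Let $q\in F^q_H(\rho)$ have coordinates $(s,z)$, and let $\delta=\|\rho-\tilde\rho\|$. If $H=\infty$, omit $z$. By (F1)–(F3), the point $(s+C\delta s_0,z)$ satisfies the restrictions at $\tilde\rho$ if $C$ is large enough. The corresponding vector $\tilde x$ satisfies $\|\tilde x-q\|\le C\delta$, by (A.2). The same bound, doubled, holds for $\tilde x/\|\tilde x\|$. Exchanging $\rho$ and $\tilde\rho$ completes the proof. $\square$

### A.4 The Case $k=n-1$ and Proof of Lemma 1

Take $Q=q_\infty$ and $s_0=1$. By (F3), every $q\in F_H^q$ lies within $Ce^{-gH}$ of $\pm q_\infty$. For large $H$, the impact restrictions rule out the minus sign. So $F_H^q$ consists of the normalized vectors $x=q_\infty+NM^Hz$ with $z$ in
$$\mathcal P_H(\rho)=\{z:\Psi_{h,H}(1,z)\ge0\text{ for }h\le H\}.$$
These sets are uniformly bounded and contain a fixed ball around zero.

Let $\mathcal P_\infty=\{z:B_\infty q_\infty+RVM^lz\ge0\text{ for }l\ge0\}$, evaluated at $\rho_0$. Its inequalities are strict at zero, and hence at all interior points. By the argument in Section A.3, the indicator of $\mathcal P_H(\rho)$ converges to that of $\mathcal P_\infty$ off the boundary as $(H,\rho)\to(\infty,\rho_0)$.

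If $q$ is uniform on $F^q_H$, then $z$ has density proportional to $\|x\|^{-n}$ on $\mathcal P_H$, and $\|x\|\to1$ uniformly. Therefore, as $(H,\rho)\to(\infty,\rho_0)$,
$$\text{the law of } z \text{ converges in total variation to the uniform law on }\mathcal P_\infty. \tag{A.5}$$

Define
$$\psi(\rho,a)=f\Big(\rho,\frac{q_\infty+Na}{\|q_\infty+Na\|}\Big)-\theta_\infty(\rho),\qquad\eta(\rho)=\nabla_a\psi(\rho,0).$$
Then, for $z\in\mathcal P_H$,
$$\theta=\theta_\infty+\psi(\rho,M^Hz)=\theta_\infty+\eta'M^Hz+O(e^{-2gH}). \tag{A.6}$$
In particular, condition 2 of Assumption 3 is equivalent to $\liminf e^{gH}\|\eta'M^H\|>0$.

We also need the following fact:
$$\max F^\theta_H-\theta_\infty\ \text{ and }\ \min F^\theta_H-\theta_\infty\ \text{ have Lipschitz constants }o(1)\text{ on }U. \tag{A.7}$$
To prove it, let $z\in\mathcal P_H(\rho)$ and $\delta=\|\rho-\tilde\rho\|$. As in the proof of Theorem 2(iii), $\tilde z=z/(1+C\delta)$ lies in $\mathcal P_H(\tilde\rho)$. Since $\psi$ is $C^2$ and $\psi(\cdot,0)=0$, we have $\|\nabla_a\psi\|\le C$ and $\|\nabla_\rho\psi\|\le C\|a\|$. By (A.2),
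$$\big|\psi(\tilde\rho,M(\tilde\rho)^H\tilde z)-\psi(\rho,M(\rho)^Hz)\big|\le CHe^{-H\min_Ug}\,\delta.$$
Exchanging $\rho$ and $\tilde\rho$ gives (A.7).

**Proof of Lemma 1.** Up to sign, $\theta=\mu_{ih}(\rho,q)$. By (A.1),
$$\theta_\infty=\lambda_*^he_i'B_hq_\infty,\qquad\eta'=\lambda_*^he_i'(RVM^{-h}+B_hN).$$
Every block of $e_i'RV$ is non-zero. Hence every block of $\eta'$ is non-zero for large $h$, which gives condition 2. Moreover,
$$\frac{\nabla\theta_\infty}{h\lambda_*^{h-1}}\to(e_i'B_\infty q_\infty)\nabla\lambda_*,$$
where the scalar factor is positive. So conditions 1 and 3 hold for large $h$ if $\nabla\lambda_*'\Lambda\nabla\gamma\ne0$.

The differential of a simple root is $d\lambda_j=w_j'(dA)x_j$. The block of $\Lambda$ for $\mathrm{vec}\,A$ is $\Gamma^{-1}\otimes\Sigma$, where $\Gamma$ is the covariance matrix of the regressors. Thus
$$\nabla\lambda_*'\Lambda\nabla\gamma=\sum_{j\le k}\frac{(x_*'\Gamma^{-1}x_j)(w_*'\Sigma w_j)}{\lambda_j}-k\,\frac{(x_*'\Gamma^{-1}x_*)(w_*'\Sigma w_*)}{\lambda_*}. \tag{A.8}$$
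Since $\Gamma$ is linear in $\Sigma$, this is a rational function of $\Sigma$.

By conditions 3 and 4 of Assumption 1, $[W,w_*]$ is invertible. At $\Sigma=([W,w_*][W,w_*]')^{-1}$ we have $w_*'\Sigma w_j=0$ for $j\le k$, so (A.8) is negative. It is therefore non-zero for almost every $\Sigma$. $\square$

### A.5 Proof of Theorem 3

The perturbation $dA=w_*\ell_*'$ gives $d\lambda_*=\|w_*\|^2>0$ and $d\lambda_j=0$ for $j\le k$. Hence $\nabla\gamma\ne0$.

Let $\hat\Gamma$ be the sample second moment matrix of the regressors. The density of $\Pi^0$ is proportional to $\exp(TL_T)$, where
$$L_T(\rho)=-\frac{T+n+1}{2T}\log\det\Sigma-\frac12\mathrm{tr}\Big(\Sigma^{-1}\big[\hat\Sigma+(A-\hat A)\hat\Gamma(A-\hat A)'\big]\Big).$$
By consistency of $\hat\rho$ and $\hat\Gamma$, $L_T$ converges in probability in $C^2(U)$ to a function $L$ with $\nabla L(\rho_0)=0$ and $\nabla^2L(\rho_0)=-\Lambda^{-1}$. Also $\nabla L_T(\hat\rho)=O_p(1/T)$. Shrink $U$ so that $L$ is strongly concave on it.

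**Part (i).** Under $\Pi^0$, the matrix $\Sigma^{-1}$ is Wishart with scale $(T\hat\Sigma)^{-1}$ and $T-np$ degrees of freedom. Given $\Sigma$, $\mathrm{vec}\,A$ is $\mathcal N(\mathrm{vec}\,\hat A,(T\hat\Gamma)^{-1}\otimes\Sigma)$. Chi-square tail bounds give $\Pi^0(U^c)\le e^{-cT}$ w.p.a.1.

We have $\pi_H\le1$ everywhere and $\pi_H\ge ce^{-CH}$ on $U$. Hence $\Pi(U^c)\le Ce^{CH-cT}$ w.p.a.1, which tends to zero.

By Theorem 2(ii), the density of $\Pi$ on $U$ is proportional to
$$\{K(\rho)+o(1)\}\exp(T\check L_T(\rho)),\qquad\check L_T=L_T-(H/T)\gamma.$$
The function $\check L_T$ also converges to $L$ in $C^2(U)$. Its maximizer $\check\rho$ on $U$ is therefore consistent, and interior w.p.a.1.

Put $t=\sqrt T(\rho-\check\rho)$ and divide the density by $\exp(T\check L_T(\check\rho))$. The result converges in probability, uniformly on compact sets of $t$, to $K(\rho_0)\exp(-t'\Lambda^{-1}t/2)$. By strong concavity, it is bounded by $C\exp(-c\|t\|^2)$ w.p.a.1. This gives convergence in total variation.

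Finally, $\nabla L_T(\check\rho)=(H/T)\nabla\gamma(\check\rho)$. Expanding the left side around $\hat\rho$, and using $1/T=o(H/T)$, gives the formula for $\check\rho$.

**Part (ii).** Choose $\tau_0>0$ with $H\ge\tau_0T$ for large $T$, and let $\rho_1=\rho_0-t\nabla\gamma$. For small $t>0$,
$$\gamma(\rho_0)-\gamma(\rho_1)\ge ct,\qquad0\le L(\rho_0)-L(\rho_1)\le Ct^2.$$
So we can choose $t$, and balls $U_0,U_1\subset U$ of equal radius around $\rho_0$ and $\rho_1$, such that
$$\tau_0\Big(\inf_{U_0}\gamma-\sup_{U_1}\gamma\Big)>\sup_{U_0}L-\inf_{U_1}L\ge0.$$
Theorem 2(ii) then gives $\Pi(U_0)\le\Pi(U_0)/\Pi(U_1)\le Ce^{-cT}$ w.p.a.1. $\square$

### A.6 Proof of Theorem 4

Let $\theta_0=\theta_\infty(\rho_0)$ and $Z_T=\sqrt T(\theta_\infty(\hat\rho)-\theta_0)/\sigma$, which is asymptotically standard normal. Convergence of posterior laws is understood in $P_{\rho_0}$-probability.

**Part (ii).** We first show that $\sqrt Te^{-g(\rho)H}\to0$ under the posterior. Shrink $U$ so that $g(\rho)\ge g/2$. If $H\ge(2/g)\log T$, the expression is at most $T^{-1/2}$ on $U$. Otherwise, Theorem 3 implies that $\rho-\rho_0$ is of order $T^{-1/2}$. Since $g(\cdot)$ is Lipschitz, the expression is then $\omega_T(1+o_p(1))$.

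By (A.6) and Theorem 3, the posterior law of $\sqrt T(\theta-\theta_\infty(\check\rho))$ converges to $\mathcal N(0,\sigma^2)$. So $CS_B^\theta$ has endpoints $\theta_\infty(\check\rho)\pm z_{\alpha/2}\sigma/\sqrt T+o_p(T^{-1/2})$. By the mean value theorem,
$$\sqrt T(\theta_\infty(\check\rho)-\theta_0)/\sigma=Z_T-(H/\sqrt T)(\beta+o_p(1)).$$
All points of $F^\theta_H(\rho_0)$ are within $o(T^{-1/2})$ of $\theta_0$. The limit of $CP_T$ follows.

**Part (i).** Here $H=O(\log T)$, so $\Pi$ is asymptotically $\mathcal N(\hat\rho,\Lambda/T)$. Pass to a subsequence along which $CP_T$ tends to its upper limit, $\omega_T\to\omega\in(0,\infty]$, and
$$e^{gH}\eta(\rho_0)'M(\rho_0)^H\to u'.$$
By Assumption 3, $u\ne0$.

For $\rho-\rho_0$ of order $T^{-1/2}$, (A.2) gives $e^{gH}\|M(\rho)^H-M(\rho_0)^H\|\to0$. By (A.5) and (A.6), the posterior law of
$$\Big(\sqrt T\{\theta_\infty(\rho)-\theta_\infty(\hat\rho)\},\ \ e^{gH}\{\theta-\theta_\infty(\rho)\}\Big)$$
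converges to that of $(\sigma Z,u'\zeta)$. Here $\zeta$ is uniform on $\mathcal P_\infty$ and independent of $Z$.

Every interior point $z$ of $\mathcal P_\infty$ lies in $\mathcal P_H(\rho_0)$ for large $H$. It yields an element of $F^\theta_H(\rho_0)$ of the form
$$\theta_T(z)=\theta_0+e^{-gH}(u'z+o(1)).$$

Suppose $\omega=\infty$. The posterior law of $e^{gH}(\theta-\theta_0)$ then converges to that of $u'\zeta$. Choose an interior $z$ with $u'z$ above the $1-\alpha/2$ quantile of $u'\zeta$. The coverage probability of $\theta_T(z)$ tends to zero.

Suppose $\omega<\infty$. Let $c_l$ and $c_u$ be the $\alpha/2$ and $1-\alpha/2$ quantiles of $\sigma Z+\omega u'\zeta$. The coverage probability of $\theta_T(z)$ tends to $\varphi(\omega u'z)$, where
$$\varphi(t)=P\{c_l\le\sigma Z+t\le c_u\}.$$
By construction, $\mathbb E\varphi(\omega u'\zeta)=1-\alpha$. The function $\varphi$ is analytic and non-constant, so it is not constant on any interval. Hence $\varphi(\omega u'z)<1-\alpha$ for some interior $z$.

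**The equivalence.** Condition (3) says that $\omega_T\to0$ and $\tau=0$, so it is sufficient. If it fails, then along a subsequence either part (i) applies or part (ii) applies with $\tau>0$. Since $\beta\ne0$, both cases give undercoverage. $\square$

### A.7 Proof of Theorem 5

Matrices and roots are evaluated at $\hat\rho$, which lies in $U$ w.p.a.1. For $h=O(\log T)$, replacing $g(\hat\rho)$ and $\bar g(\hat\rho)$ by their values at $\rho_0$ changes $e^{gh}$ and $e^{\bar gh}$ by factors $1+o_p(1)$.

**Part (i).** Let $c_0=\frac12\min_U\tilde w'Qs_0$. Let $H_1=\lceil\log T/(2\bar g)\rceil+j_0$, where the integer $j_0$ is chosen below. We claim that, w.p.a.1,
$$\{q\in F^q_{H_1}(\hat\rho):\tilde w'q\ge c_0\}\subset CS^q. \tag{A.9}$$

Such a $q$ violates no sample inequality with $h\le H_1$. For $h>H_1$, (A.1), (A.3), and Lemma B3 give
$$\lambda_*^{-h}|\mu_{ih}|\le Ce^{\bar g(\hat\rho)(h-H_1)},\qquad\lambda_*^{-h}\hat s_{ih}\ge ce^{\bar g(\hat\rho)h}.$$
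Hence, for all $h>H_1$,
$$|\hat\xi_{ih}|\le C\sqrt Te^{-\bar g(\hat\rho)H_1}\le Ce^{-\bar gj_0},$$
with $C$ independent of $j_0$.

Every violated inequality is retained by the moment selection. The test statistic is therefore at most $Ce^{-2\bar gj_0}\hat r(q)$. By Lemma B4, the critical value is at least $c\hat r(q)$. A large fixed $j_0$ gives (A.9).

Take $z$ as in the proof of Theorem 2(i). Let $q_\pm$ be the normalizations of the vectors $Qs_0\pm NM^{H_1}z$, which have equal norms. By (A.9), both lie in $CS^q$. Since $\tilde W(\rho_0)'N(\hat\rho)\to I_k$ in probability,
$$\|\tilde W(\rho_0)'(q_+-q_-)\|\ge ce^{-gH_1}\ge cT^{-\nu/2}$$
w.p.a.1. This proves the bound on $\Delta(CS^q)$.

If $k=n-1$, the set on the left of (A.9) is all of $F^q_{H_1}(\hat\rho)$ for large $T$. So $CS^\theta\supset F^\theta_{H_1}(\hat\rho)$. By (A.7),
$$|F^\theta_{H_1}(\hat\rho)|=|F^\theta_{H_1}(\rho_0)|+o_p(T^{-1/2}).$$
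By Assumption 3, this is at least $cT^{-\nu/2}$ w.p.a.1.

**Part (ii).** By Lemma B4, the critical value is at most $CH$. So every $q\in CS^q$ satisfies
$$\mu_{ih}\ge-C\sqrt{H/T}\,\hat s_{ih}\qquad\text{for all } i \text{ and } h\le H.$$
This includes the dropped inequalities. Indeed, $\mu_{ih}$ is homogeneous of degree $1/2$ in $\Sigma$, so $\hat s_{ih}=0$ implies $\mu_{ih}=0$.

Define
$$H_2=\Big\lfloor\frac{\log T-\log H-2\log\log T}{2\bar g}\Big\rfloor\le H.$$
The upper bound in Lemma B3 gives $\lambda_*^{-h}\mu_{ih}\ge-C$ for $h\le H_2$. By (A.3),
$$\|\tilde W(\hat\rho)'q\|\le Ce^{-gH_2}\le C\big(H\log^2T/T\big)^{\nu/2}.$$
Replacing $\hat\rho$ by $\rho_0$ adds $O_p(T^{-1/2})$. Together with part (i), this proves the claim. $\square$

### A.8 Proof of Theorem 6

**Part (i).** By compactness, it suffices to consider sequences $\rho_T\to\rho_0\in\mathcal R$. Along such sequences, $\sqrt T(\hat\rho-\rho_T)$ is asymptotically $\mathcal N(0,\Lambda(\rho_0))$, as is standard for uniformly stable VARs. Also, $\hat\rho\in U$ w.p.a.1 and $\hat\sigma$ is consistent.

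By (A.7), the estimation error of each endpoint of $F_H^\theta(\rho_T)$ equals
$$\theta_\infty(\hat\rho)-\theta_\infty(\rho_T)+o_p(T^{-1/2}).$$
This is immediate if $H=\infty$. The probability of covering both endpoints thus tends to $P\{|Z|\le z_{\alpha/2}\}=1-\alpha$.

**Part (ii).** The set $F^q_H$ is non-empty throughout $U$. The posterior of $\rho$ is therefore $\Pi^0$ conditioned on a set containing $U$. By the proof of Theorem 3(i) without the factor $\pi_H$, it is asymptotically $\mathcal N(\hat\rho,\Lambda/T)$.

As in Section A.6, $\sqrt Te^{-g(\rho)H}\to0$ whenever $\rho-\rho_0$ is of order $T^{-1/2}$. By (A.6), all of $F_H^\theta(\rho)$ then lies within $o(T^{-1/2})$ of $\theta_\infty(\rho)$. Applying this to $\hat\rho$ and to posterior draws proves both claims. $\square$

## B Additional Technical Lemmas

**Lemma B1.** *Suppose the excluded roots are simple and non-zero, and $Rv_1,\ldots,Rv_k$ have no zero elements. Then there are $l_0$ and $\epsilon>0$ such that*
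$$\min_{i,\ 0\le l\le l_0}e_i'RVD^la\le-\epsilon\|a\|\qquad\text{for all }a\in\mathbb R^k.$$

**Proof.** The set $\mathcal C=\{a:RVD^la\ge0\text{ for all }l\ge0\}$ is a closed convex cone with $D\mathcal C\subset\mathcal C$.

The subspace $\mathcal C\cap(-\mathcal C)$ is $D$-invariant and lies in $\ker RV$. If it were non-zero, its complexification would contain an eigenvector of $D$. But $V$ maps every such eigenvector to a non-zero multiple of some $v_j$, and $Rv_j\ne0$. So $\mathcal C$ is pointed.

A linear map that leaves a closed, pointed convex cone with non-empty interior invariant has an eigenvector in that cone whose eigenvalue is the spectral radius (Berman and Plemmons, 1994, Chapter 1, Theorem 3.2). If $\mathcal C\ne\{0\}$, apply this result on the span of $\mathcal C$. It gives a positive excluded root with $Rv_j\ge0$ after a choice of sign. Since $Rv_j$ has no zero elements, that root is compatible, which is a contradiction.

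Thus $\mathcal C=\{0\}$. The open sets $\{a:e_i'RVD^la<0\}$ cover the unit sphere, and compactness gives $l_0$ and $\epsilon$. $\square$

**Lemma B2.** *Almost every real $A$ has the following properties.*

*(a) The roots are distinct and non-zero, and $\lambda_i^2\ne\lambda_j\lambda_l$ whenever $j,l\ne i$. In particular, no other root shares the modulus of a real root.*

*(b) No $v_j$ has a zero element.*

*(c) Any $n$ members of the list $w_j$ $(j\le np)$, $C_h'e_i$ $(h\ge0,\ i\le n)$ are linearly independent.*

**Proof.** By countability, we may restrict (c) to finitely many horizons. The complex matrices $A$ at which some property fails then form a constructible set, by Chevalley's theorem. A constructible set that misses a non-empty Euclidean open set lies in the zero set of a non-zero polynomial, so its real points are a null set. The properties are open. It therefore suffices to find one complex $A$ that has all of them.

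Given non-zero $\lambda_j$ and vectors $v_j$ for $j\le np$, let $X$ have columns $(v_j',\lambda_j^{-1}v_j',\ldots,\lambda_j^{1-p}v_j')'$. If $X$ is invertible, then $X\,\mathrm{diag}(\lambda_j)X^{-1}$ is a companion matrix. Every companion matrix with distinct non-zero roots arises in this way, for every ordering of its roots.

In these coordinates, the properties require finitely many rational functions to be non-zero. It suffices to show that none of them vanishes identically. This is clear for (a) and (b).

For (c), consider the determinant formed from the $w_j$ with $j\in S$ and from $n-\#S$ vectors $C_h'e_i$. Relabel the roots so that $S\subset\{1,\ldots,n\}$.

If $p=1$, the $w_j$ form a basis, and $C_h'e_i=\sum_j(e_i'v_j)\lambda_j^hw_j$. The determinant is therefore a non-zero multiple of
$$\det\big[(e_i'v_j)\lambda_j^h\big]_{(i,h),\ j\notin S}.$$
The terms of its Leibniz expansion are distinct monomials, so it does not vanish identically.

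If $p>1$, take a VAR(1) with distinct non-zero roots for which the determinant is non-zero. Add zero lag matrices, and perturb slightly so that all $np$ roots are distinct and non-zero. The original $n$ roots, their vectors $w_j$, and the relevant $C_h$ move continuously. The determinant stays non-zero. $\square$

**Lemma B3.** *Let $\rho_0$ be regular of order $k\ge1$. There is an $h_0$ such that, for $\rho\in U$ and $q\in\mathbb S^n$,*
$$\lambda_*^{-h}\|\nabla_\rho\mu_{ih}\|\le C(1+h)e^{\bar gh}\quad(h\ge0),\qquad\lambda_*^{-h}\|\nabla_\rho\mu_{ih}\|\ge c\,|\tilde w'q|\,e^{\bar gh}\quad(h\ge h_0).$$

**Proof.** The upper bound follows from (A.1) and (A.2). For the lower bound, differentiate in the direction $dA=a\ell_*'$, where $a\in\mathbb S^n$. Then $d\mathbf A=J'a\ell_*'$. Since $\ell_*'\mathbf A^lJ'\Sigma_{tr}q=\lambda_*^l\tilde w'q$,
$$d\mu_{ih}=(\tilde w'q)\sum_{l=0}^{h-1}\lambda_*^l\,e_i'RC_{h-1-l}\,a.$$
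Inserting (A.1) and summing the geometric series gives
$$d\mu_{ih}=(\tilde w'q)\,\lambda_*^{h-1}\Big[e_i'RVM^{-h}(M^{-1}-I)^{-1}\tilde W'\Sigma_{tr}^{-1}+O(h)\Big]a.$$
Every block of $e_i'RV$ is non-zero, so $\|e_i'RVM^{-h}\|\ge ce^{\bar gh}$. The matrix that multiplies this vector on the right has full row rank on $U$. Maximizing over $a$ gives the bound for large $h$. $\square$

**Lemma B4.** *Let $X\in\mathbb R^r$ be centered normal with unit variances and any correlation matrix, and let $0<\alpha_1<1/2$. The $1-\alpha_1$ quantile of $S=\sum_j[X_j]_-^2$ lies between $cr$ and $r/(2\alpha_1)$, where $c$ depends only on $\alpha_1$.*

**Proof.** Since $\mathbb ES=r/2$, the upper bound is Markov's inequality.

For the lower bound, $\|X\|^2/r$ is a weighted sum of independent $\chi^2_1$ variables, with weights $a_j\ge0$ that sum to one. Hence
$$P\{\|X\|^2\le\epsilon r\}\le e^{1/2}\,\mathbb Ee^{-\|X\|^2/(2\epsilon r)}=e^{1/2}\prod_j(1+a_j/\epsilon)^{-1/2}\le\sqrt{e\epsilon}.$$
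The variables $S$ and $\|X\|^2-S$ have the same law. Therefore
$$P\{S>\epsilon r/2\}\ge(1-\sqrt{e\epsilon})/2,$$
which exceeds $\alpha_1$ for small $\epsilon$. $\square$
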